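\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sb}{\overline{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Local adaptivity without linesearch in nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proposes a gradient method for smooth nonconvex optimization that uses no problem parameters, never rejects a step, and adapts to local curvature.
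The complexity of the auto-conditioned gradient method is governed by the largest curvature it has ever met.
For functions with a Lipschitz continuous Hessian, our method replaces this maximum by an average along the trajectory, up to a lower-order term.
The bound is dimension-free and requires neither convexity nor a global bound on the curvature.
For smooth problems, this answers a question of Yagishita and Ito.
The same analysis covers convex, weakly convex, and weakly smooth functions.
We also determine what local adaptivity is worth in the worst case.
On coercive functions of $n$ variables and given smoothness, Goldstein and Wolfe linesearches have exactly the complexity exponent that a constant stepsize has in dimension $n-1$, and our method achieves this exponent without linesearch.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we study the minimization of a smooth nonconvex function $f$ on $\RR^n$ by the gradient method
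\begin{equation}\label{eq:GD}
    x^k=x^{k-1}-\tau_k\nabla f(x^{k-1}),\qquad \tau_k>0.
\end{equation}
We call a stepsize rule \emph{linesearch-free} if $\tau_k$ is computed from the values and gradients of $f$ at $x^0,\ldots,x^{k-1}$.
Such a rule cannot discard a trial point or restart from a stored one.

For convex $f$, Malitsky and Mishchenko \cite{MM} showed that a linesearch-free rule can follow the local curvature, with stepsizes that shrink in sharp regions and grow again in flat ones; see also \cite{LTSP}.
For nonconvex $f$, the auto-conditioned rule of Lan, Li, and Xu \cite{LLX} uses the observed curvatures
\begin{equation}\label{eq:Lk}
    L_k:=\frac{2(f(x^k)-f(x^{k-1})-\ip{\nabla f(x^{k-1})}{x^k-x^{k-1}})}{\|x^k-x^{k-1}\|^2}
\end{equation}
and takes $1/\tau_k$ proportional to $\max\{L_0,\ldots,L_{k-1}\}$, where $L_0$ is an initial guess.
Yagishita and Ito \cite{YI} gave a short analysis of this rule under the descent lemma or its H\"older version, and carried it over to several other first-order methods.
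They pointed out that the rule is not adaptive, because one large $L_k$ slows down all later iterations, and they asked for an adaptive linesearch-free method for nonconvex problems.

Related rules are restricted in either the stepsizes or the objective.
The auto-conditioned stepsizes of \cite{KKL} are again monotone.
Those of \cite{HT,YMYZ} may increase, but only by factors whose product is finite, so they obey a bound fixed in advance (see \cite[Proposition 1]{YMYZ}).
The adaptive method of \cite{ITT} needs a known weak convexity modulus.
See also \cite{LHZ} for a rule of Barzilai--Borwein type.

The difficulty is that a step of length $s$ that meets an unexpected curvature $L$ can raise $f$ by about $Ls^2$, and it cannot be taken back.
Our main observation is that, when the Hessian is Lipschitz continuous, this loss can be repaired by further gradient steps.
If $f(x)$ is far above $f(y)$ and $x$ is near $y$, then the trapezoidal rule forces $-\nabla f(x)$ to make an acute angle with $y-x$, whatever the signs of the eigenvalues of the Hessian.
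Steps of Polyak type then approach $y$ until the loss is comparable to the gain predicted for the failed step.
The remaining loss does not depend on $L$, so the stepsizes can be allowed to grow geometrically.

We first turn this observation into an anchored auto-conditioned gradient method (AAC-GM).
Our main result, Theorem \ref{thm:main}, replaces the running maximum of the $L_k$ by a maximum that forgets the past at a geometric rate.
In particular, if $\nabla^2f$ is Lipschitz continuous, the method reaches $\|\nabla f(x^k)\|\le\eps$ in
\[
    \OO\left(\bar L\eps^{-2}+\eps^{-3/2}\right)
\]
iterations, where $\bar L$ is the \emph{average} of $\max\{L_k,0\}$ over the run.
The hidden constant involves neither the dimension nor a bound on $\nabla^2f$.
The proof uses a single inequality, Assumption \ref{assume:main}, which also holds in the settings of \cite{MM,HT,YI} and for weakly convex functions.

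Next, we ask whether adaptivity improves the worst case.
Consider coercive functions on $\RR^n$, $n\ge2$, whose derivatives of orders $1,\ldots,p-1$ are Lipschitz continuous, where $p\ge3$, and put
\begin{equation}\label{eq:q}
    q(n,p):=\min\left\{2,\,1+\frac{n-1}{p-1}\right\}.
\end{equation}
We prove that the AAC-GM needs $\OO(\eps^{-q(n-1,p)})$ iterations, without knowing $p$, and that $q(n-1,p)$ is the exact exponent of Goldstein and Wolfe linesearches.
No rule with bounded stepsizes has an exponent below $q(n,p)$.
For example, with a Lipschitz continuous Hessian in the plane, the AAC-GM needs $\OO(\eps^{-1})$ iterations, while the rules of \cite{LLX,YI,YMYZ} need $\Omega(\eps^{-3/2})$.
We are not aware of an earlier result of either kind.

Several ingredients are borrowed.
The return steps are Polyak steps with a target level \cite{Polyak,GK}.
Marumo and Takeda \cite{MT} used the trapezoidal rule to estimate the Lipschitz constant of the Hessian in a restarted accelerated method.
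The treatment of unsuccessful estimates follows \cite{YI}.
The worst-case upper bounds combine Yomdin's quantitative Sard theorem \cite{Yomdin,YC} with an estimate of the Hessian near stationary points, and the lower bounds are modeled on Whitney's example \cite{Whitney}.

Two other lines of work improve on the classical $\eps^{-2}$ bound \cite{CGT} for \eqref{eq:GD}.
One assumes that $f$ is definable \cite{Josz}, which we do not.
The other uses blocks of long steps to reach $\eps^{-7/4}$, up to logarithms, when both the gradient and the Hessian are globally Lipschitz continuous \cite{HJ,LZZ}; see also \cite{unknown}.
Those bounds and ours do not imply each other.

Section \ref{sec:method} introduces and analyzes the AAC-GM.
Section \ref{sec:worst} compares its worst-case complexity with those of bounded stepsizes and of linesearch, and Section \ref{sec:conclusion} discusses limitations.

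\subsection{Notation}
The Euclidean inner product and norm are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.
For matrices and higher derivatives, $\|\cdot\|$ is the operator norm.
We write $\|\cdot\|_1$ for the $\ell_1$ norm and $|S|$ for the number of elements of a set $S$.

\section{Anchored auto-conditioned gradient method}\label{sec:method}
Let $f:\RR^n\to\RR$ be continuously differentiable with $f^*:=\inf f>-\infty$.
We make the following assumption.

\begin{assumption}\label{assume:main}
There exist $\nu\in(0,2]$ and $H\ge0$ such that
\begin{equation}\label{eq:assume}
    f(x)\le f(y)+\max\{\ip{\nabla f(y)}{x-y},\ip{\nabla f(x)}{x-y}\}+H\|x-y\|^{1+\nu}
\end{equation}
holds for all $x,y\in\RR^n$.
\end{assumption}

In words, a rise of $f$ along a segment must be visible in the slope at one of its ends, up to an error term.
Each of the following conditions is sufficient.
\begin{enumerate}[(a)]
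    \item $\nabla^2f$ is $M$-Lipschitz continuous. The error bound for the trapezoidal rule gives
    \[
        f(x)-f(y)\le\tfrac12\ip{\nabla f(x)+\nabla f(y)}{x-y}+\tfrac{M}{12}\|x-y\|^3,
    \]
    so we may take $\nu=2$ and $H=M/12$.
    \item $f$ is convex or, more generally, $t\mapsto\ip{\nabla f(y+t(x-y))}{x-y}$ is quasiconvex on $[0,1]$ for all $x,y$, as in \cite{HT}. Then $H=0$ by the mean value theorem.
    \item $f$ is $l$-weakly convex. Then $\nu=1$ and $H=l/2$.
    \item As in \cite{YI}, for some $\nu\in(0,1]$ and all $x,y$,
    \begin{equation}\label{eq:descent}
        f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+H\|x-y\|^{1+\nu}.
    \end{equation}
\end{enumerate}

For a step of the form \eqref{eq:GD}, definition \eqref{eq:Lk} can be rewritten as
\begin{equation}\label{eq:decrease}
    f(x^{k-1})-f(x^k)=\left(1-\frac{\tau_kL_k}{2}\right)\tau_k\|\nabla f(x^{k-1})\|^2.
\end{equation}
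The AAC-GM is stated in Algorithm \ref{alg}.
There, ``step with stepsize $\tau$'' means: increase $k$ by one, set $\tau_k=\tau$, and compute $x^k$ and $L_k$ by \eqref{eq:GD} and \eqref{eq:Lk}.

\begin{algorithm}[H]
\caption{Anchored auto-conditioned gradient method (AAC-GM)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\RR^n$, $L_0>0$, $\sigma_1>0$. Set $\beta=21/20$, $b_1=\|\nabla f(x^0)\|^2/L_0$, and $k=0$.
\FOR{$j=1,2,\ldots$}
\STATE Set $y^j=x^k$ and $a_j=\|\nabla f(y^j)\|$. Stop if $a_j=0$. Otherwise, compute
\[
    \delta_j=\min\left\{b_j,\sqrt{a_j^3/\sigma_j}\right\},\qquad t_j=\delta_j/a_j^2,\qquad s_j=t_ja_j.
\]
\STATE \emph{(Leading step)} Step with stepsize $t_j$.
\STATE Set $b_{j+1}=\beta\delta_j$ if $\tau_kL_k\le1$, and $b_{j+1}=\delta_j/2$ otherwise.
\WHILE{$E:=f(x^k)-f(y^j)$ satisfies $E>2\delta_j$ and $\ip{\nabla f(x^k)}{x^k-y^j}\ge\frac78E$}
\STATE \emph{(Return step)} Step with stepsize $3E/(2\|\nabla f(x^k)\|^2)$.
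\ENDWHILE
\STATE Let $E_j=f(x^k)-f(y^j)$. Set $\sigma_{j+1}=E_j/s_j^3$ if $E_j>2\delta_j$, and $\sigma_{j+1}=\sigma_j$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every step starts from the current iterate and costs one evaluation of $f$ and $\nabla f$.
All our iteration bounds include the return steps.
A zero gradient ends the inner loop, so the method is well defined.
We assume below that it never stops; the iteration bounds hold for finite runs with the same proofs.

We call the $j$-th pass through the outer loop the $j$-th \emph{cycle}, and $y^j$ its \emph{anchor}.
The leading step has length $s_j$ and predicted decrease $\delta_j$, and
\begin{equation}\label{eq:basic}
    \delta_j=a_js_j,\qquad s_j^2=t_j\delta_j,\qquad \sigma_js_j^3\le\delta_j.
\end{equation}
A cycle is \emph{expanding} if its leading step satisfies $\tau_kL_k\le1$, and \emph{contracting} otherwise.
By \eqref{eq:decrease}, an expanding cycle consists of one step and has $E_j\le-\delta_j/2$.
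We say that step $k$ is \emph{long} if $\tau_kL_k>2/3$.
Finally, let
\[
    \Sb:=\{j\ge1\mid E_j>2\delta_j\}
\]
be the set of cycles in which the estimate $\sigma_j$ is unsuccessful.
By \eqref{eq:basic}, $\sigma_{j+1}>2\sigma_j$ for $j\in\Sb$.
Thus the method still keeps a monotone estimate, but it estimates a third-order quantity rather than the curvature.

The following lemma takes the place of the rejection of a step.

\begin{lemma}\label{lem:return}
For every cycle $j$, the following assertions hold.
\begin{enumerate}[(i)]
    \item The cycle is finite, its iterates lie within distance $s_j$ of $y^j$, and the stepsizes of its return steps sum to at most $2t_j$.
    \item Every return step except possibly the last one is long.
    \item If Assumption \ref{assume:main} holds and $j\in\Sb$, then $E_j\le8Hs_j^{1+\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider a return step from $x$ to $x^+$ with stepsize $\tau$, and let $E=f(x)-f(y^j)$. Then
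\begin{align*}
    \|x^+-y^j\|^2&=\|x-y^j\|^2-2\tau\ip{\nabla f(x)}{x-y^j}+\tfrac32\tau E\\
    &\le\|x-y^j\|^2-\tfrac14\tau E\le\|x-y^j\|^2-\tfrac12\tau\delta_j.
\end{align*}
The distance from $y^j$ after the leading step is $s_j$.
Hence it never exceeds $s_j$, and the return stepsizes sum to at most $2s_j^2/\delta_j=2t_j$.
Each of them is at least $3\delta_j/G^2$, where $G$ is the maximum of $\|\nabla f\|$ on the ball of radius $s_j$ around $y^j$.
So there are finitely many.

(ii) If a return step is not long, \eqref{eq:decrease} shows that it decreases $f$ by at least $\frac23\cdot\frac32E=E$, and the loop ends.

(iii) Since $E_j>2\delta_j$, the loop ended because $\ip{\nabla f(y^{j+1})}{y^{j+1}-y^j}<\frac78E_j$.
By (i), we also have $\ip{\nabla f(y^j)}{y^{j+1}-y^j}\le a_js_j=\delta_j<\frac12E_j$.
Therefore \eqref{eq:assume} gives $E_j\le\frac78E_j+Hs_j^{1+\nu}$.
\end{proof}

We next bound the total of the predicted decreases. Define
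\[
    V_j:=f(y^j)-f^*+5b_j,\qquad U:=V_1+\sum_{j\in\Sb}E_j,\qquad
    \mu(\eps):=\max\left\{\sqrt{\sigma_1\eps},\ \sqrt2\,(4H)^{\frac1\nu}\eps^{1-\frac1\nu}\right\}.
\]

\begin{lemma}\label{lem:potential}
Suppose that Assumption \ref{assume:main} holds.
\begin{enumerate}[(i)]
    \item We have $V_j\le U$ for all $j$ and $\sum_j\delta_j\le\sum_jb_j\le4U$. Moreover,
    \begin{equation}\label{eq:potential}
        f(y^{j+1})+5b_{j+1}\le f(y^j)+\tfrac{19}{4}\delta_j\qquad\text{for all }j\notin\Sb.
    \end{equation}
    \item If $\nu=2$, then $\sigma_j\le\bar\sigma:=\max\{\sigma_1,8H\}$ for all $j$, $|\Sb|\le\log_2(\bar\sigma/\sigma_1)$, and
    \[
        U\le\min\{V_1\bar\sigma/\sigma_1,\ V_1+16HD^3\},
    \]
    where $D:=\max_{j\in\Sb}s_j$, with $D:=0$ if $\Sb=\emptyset$.
    \item If $\nu<2$, then $U\le V_1+8H(8H/\sigma_1)^\kappa/(2^\kappa-1)$, where $\kappa:=\frac{1+\nu}{2-\nu}$.
    \item If $a_i\ge\eps>0$ for all $i<j$, then $\sigma_j\eps\le\mu(\eps)^2$.
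\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quantity $E_j+5b_{j+1}$ is at most $(-\frac12+5\beta)\delta_j=\frac{19}4\delta_j$ in an expanding cycle, and at most $(2+\frac52)\delta_j$ in a contracting cycle with $j\notin\Sb$.
This proves \eqref{eq:potential}.
For $j\in\Sb$, it equals $E_j+\frac52\delta_j$.
Since $\delta_j\le b_j$, summation gives
\[
    V_j+\frac14\sum_{i<j}b_i\le U_j:=V_1+\sum_{i\in\Sb,\ i<j}E_i\le U,
\]
and the remaining claims follow from $V_j\ge0$.

(ii) For $j\in\Sb$, Lemma \ref{lem:return} (iii) gives $2\sigma_j<\sigma_{j+1}\le8H$.
This bounds $\sigma_j$ and $|\Sb|$, and it shows that $\sum_{j\in\Sb}E_j=\sum_{j\in\Sb}\sigma_{j+1}s_j^3\le16HD^3$.
Now let $j\in\Sb$ and $\rho=\sigma_{j+1}/\sigma_j>2$.
By \eqref{eq:basic}, $E_j\le\rho\delta_j\le\rho U_j/5$, so $U_{j+1}\le(1+\rho/5)U_j\le\rho U_j$.
Thus $U_j/\sigma_j$ is nonincreasing, and $U\le V_1\bar\sigma/\sigma_1$.

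(iii) For $j\in\Sb$, we have $\sigma_{j+1}s_j^3=E_j\le8Hs_j^{1+\nu}$.
Hence $s_j^{2-\nu}\le8H/\sigma_{j+1}$ and $E_j\le8H(8H/\sigma_{j+1})^\kappa$.
If $j$ is the $i$-th element of $\Sb$, then $\sigma_{j+1}>2^i\sigma_1$.
It remains to sum a geometric series.

(iv) For $i\in\Sb$ with $i<j$, we have $2\eps s_i\le2\delta_i<8Hs_i^{1+\nu}$, so $s_i>(\eps/(4H))^{1/\nu}$.
Consequently, $\sigma_{i+1}\eps\le8Hs_i^{\nu-2}\eps\le2(4H)^{2/\nu}\eps^{2-2/\nu}$.
\end{proof}

To state the main theorem, set $\gamma_0:=L_0$ and
\[
    \gamma_k:=\begin{cases}\max\{L_k,\gamma_{k-1}/\beta\}&\text{if step $k$ is long},\\ \gamma_{k-1}/\beta&\text{otherwise}.\end{cases}
\]
In particular,
\begin{equation}\label{eq:discount}
    0<\gamma_k\le\max_{0\le i\le k}\beta^{-(k-i)}L_i.
\end{equation}
The running maximum used in \cite{LLX,YI} corresponds to the right-hand side with $\beta=1$.

\begin{theorem}\label{thm:main}
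Let $\{x^k\}$ be generated by Algorithm \ref{alg}, and suppose that Assumption \ref{assume:main} holds.
\begin{enumerate}[(i)]
    \item If $\|\nabla f(x^k)\|\ge\eps>0$ for $k=0,\ldots,K-1$, then
    \begin{equation}\label{eq:main}
        \sum_{k=1}^K\frac{1}{\max\{\gamma_k,\mu(\eps)\}}\le\frac{30U}{\eps^2}<\infty.
    \end{equation}
    \item Every accumulation point of $\{x^k\}$ is a stationary point of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\Gamma_k=\max\{\gamma_k,\mu(\eps)\}$.
Then $\Gamma_k\ge\Gamma_{k-1}/\beta$ for all $k$, and $1/\Gamma_k\le1/L_k<\frac32\tau_k$ for long steps.
Let $e_j$ be the last iteration of cycle $j$, with $e_0=0$, and let $J$ be the cycle containing iteration $K$.
For $j\le J$, we have $a_j\ge\eps$, and hence $t_j\eps^2\le\delta_j$.
By Lemma \ref{lem:potential}, it suffices to prove that
\begin{equation}\label{eq:cycle}
    \sum_{k=e_{j-1}+1}^{e_j}\frac{\eps^2}{\Gamma_k}\le\frac{15}{2}\delta_j\qquad\text{for all }j\le J.
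\end{equation}

Suppose first that cycle $j$ is contracting.
Its leading step is long and satisfies $1/\Gamma_k\le t_j$.
By Lemma \ref{lem:return}, one of the steps $e_j-1$ and $e_j$ is a long step of this cycle with stepsize at most $2t_j$. Therefore
\begin{equation}\label{eq:last}
    1/\Gamma_{e_j}\le3\beta t_j.
\end{equation}
The return steps other than the last contribute at most $\frac32\cdot2t_j$ to the sum of $1/\Gamma_k$.
So the left-hand side of \eqref{eq:cycle} is at most $(1+3+3\beta)t_j\eps^2\le\frac{15}2\delta_j$.

To handle expanding cycles, we show by induction that
\begin{equation}\label{eq:invariant}
    \delta_j\ge\frac{\eps^2}{6\beta\Gamma_{e_{j-1}}}\qquad\text{for all }j\le J.
\end{equation}
Lemma \ref{lem:potential} (iv) gives $\sqrt{a_j^3/\sigma_j}\ge\eps^2/\mu(\eps)$, so it is enough to verify the inequality for $b_j$.
We have $b_1\ge\eps^2/L_0\ge\eps^2/\Gamma_0$.
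If cycle $j$ is contracting, then \eqref{eq:last} yields $b_{j+1}=\delta_j/2\ge t_j\eps^2/2\ge\eps^2/(6\beta\Gamma_{e_j})$.
If it is expanding, then $e_j=e_{j-1}+1$, and the induction hypothesis yields
\[
    b_{j+1}=\beta\delta_j\ge\frac{\eps^2}{6\Gamma_{e_{j-1}}}\ge\frac{\eps^2}{6\beta\Gamma_{e_j}}.
\]
This proves \eqref{eq:invariant}.
The last display also gives $\eps^2/\Gamma_{e_j}\le6\beta^2\delta_j\le\frac{15}2\delta_j$, which is \eqref{eq:cycle} for an expanding cycle.

(ii) Since $\sum_j\delta_j<\infty$, \eqref{eq:basic} gives $s_j\to0$.
Thus an accumulation point $x^*$ of $\{x^k\}$ is also one of $\{y^j\}$.
Suppose that $\nabla f(x^*)\ne0$, and choose $\rho,c>0$ such that $\|\nabla f\|\ge c$ within distance $\rho$ of $x^*$.
For an anchor in this ball, $\|y^{j+1}-y^j\|\le s_j\le\delta_j/c$.
Choose $j$ with $\|y^j-x^*\|+\sum_{i\ge j}\delta_i/c<\rho$.
Then all later anchors stay in the ball and form a path of finite length, so $y^j\to x^*$.
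By the continuity of $\nabla f$, the leading step decreases $f$ by $\delta_j+o(s_j)=(1+o(1))\delta_j$.
Hence all sufficiently late cycles are expanding.
It follows that $\sigma_j$ is eventually constant and that $\delta_{j+1}\ge\min\{\beta\delta_j,c'\}$ for some $c'>0$ and all large $j$.
This contradicts $\delta_j\to0$.
\end{proof}

Inequality \eqref{eq:main} says that $K$ is at most $30U/\eps^2$ times the harmonic mean of the numbers $\max\{\gamma_k,\mu(\eps)\}$.
The following weaker form is easier to read.

\begin{corollary}\label{cor:average}
Suppose that $\nabla^2f$ is $M$-Lipschitz continuous.
If the iterates of Algorithm \ref{alg} satisfy $\|\nabla f(x^k)\|\ge\eps$ for $k=0,\ldots,K-1$, then
\[
    K\le30U\left(\frac{21\bar L}{\eps^2}+\frac{\sqrt{\max\{\sigma_1,M\}}}{\eps^{3/2}}\right),
    \qquad\text{where }\bar L:=\frac1K\sum_{k=0}^K\max\{L_k,0\}.
\]
Moreover, $U\le\max\{1,M/\sigma_1\}\left(f(x^0)-f^*+5\|\nabla f(x^0)\|^2/L_0\right)$.
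\end{corollary}

\begin{proof}
Here $\nu=2$ and $8H\le M$, so $\mu(\eps)\le\sqrt{\max\{\sigma_1,M\}\eps}$.
By \eqref{eq:discount} and $\sum_{i\ge0}\beta^{-i}=21$, we have $\sum_{k=1}^K\gamma_k\le21K\bar L$.
The first claim follows from \eqref{eq:main}, since a harmonic mean is at most the arithmetic mean.
The second is Lemma \ref{lem:potential} (ii).
\end{proof}

For comparison, let $\Delta=f(x^0)-f^*$, let $L>L_0$ be a global upper curvature bound, and let $D$ be the length of the longest unsuccessful step.
The bound of \cite[Corollary 2.1]{YI} is $\OO(L(\Delta+LD^2)/\eps^2)$.
Corollary \ref{cor:average} removes both occurrences of $L$.
The first becomes the average $\bar L$.
The loss $LD^2$ becomes $\OO(MD^3)$ by Lemma \ref{lem:potential} (ii), and it vanishes if $\sigma_1\ge M$.
Overestimating $\sigma_1$ enters the bound only through the lower-order term, and an overestimate of $L_0$ is forgotten geometrically in \eqref{eq:main}.

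\begin{remark}
Inequality \eqref{eq:assume} was used only for pairs of consecutive anchors.
Hence Theorem \ref{thm:main} applies, with $\nu=2$, to every bounded run on a function of class $C^3$.
\end{remark}

\subsection{Convergence under the KL property}
Recall that $f$ has the Kurdyka--\L ojasiewicz (KL) property at $x^*$ if there are $\varpi>0$ and a continuous concave function $\chi:[0,\varpi)\to[0,\infty)$, with $\chi(0)=0$ and a positive continuous derivative on $(0,\varpi)$, such that
$\chi'(f(x)-f(x^*))\|\nabla f(x)\|\ge1$
for all $x$ near $x^*$ with $0<f(x)-f(x^*)<\varpi$.
Although the AAC-GM is not a descent method, the classical argument of \cite{AMA} can be adapted to it.

\begin{theorem}\label{thm:KL}
Let $\{x^k\}$ be generated by Algorithm \ref{alg}, and suppose that Assumption \ref{assume:main} holds with $\nu=2$.
If $f$ has the KL property at an accumulation point $x^*$ of $\{x^k\}$, then $x^k\to x^*$.
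\end{theorem}

\begin{proof}
Let $W_j=f(y^j)-f(x^*)+5\delta_j$.
Since $\Sb$ is finite, \eqref{eq:potential} gives $W_j-W_{j+1}\ge\delta_j/4$ for large $j$.
A subsequence of $\{W_j\}$ tends to zero, so $W_j$ is eventually positive and decreases to zero.
Let $j$ be large and $y^j$ be near $x^*$.

If $10\delta_j\le W_j$, then $W_j/2\le f(y^j)-f(x^*)\le W_j$, and hence $1/a_j\le\chi'(W_j/2)$. By concavity,
\[
    s_j=\delta_j/a_j\le4\chi'(W_j/2)(W_j-W_{j+1})\le8\bigl(\chi(W_j/2)-\chi(W_{j+1}/2)\bigr).
\]
If $10\delta_j>W_j$, then \eqref{eq:basic} gives
\[
    W_j^{1/3}-W_{j+1}^{1/3}\ge\tfrac13(10\delta_j)^{-2/3}\cdot\tfrac14\delta_j\ge\tfrac1{60}\delta_j^{1/3}\ge\tfrac1{60}\sigma_1^{1/3}s_j.
\]
In both cases $\|y^{j+1}-y^j\|\le s_j\le\psi(W_j)-\psi(W_{j+1})$, where $\psi(w)=8\chi(w/2)+60(w/\sigma_1)^{1/3}$.
Choose a large $j$ for which $\|y^j-x^*\|+\psi(W_j)$ is small.
By induction, all later anchors remain near $x^*$ and their path has finite length.
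Thus $y^j\to x^*$, and Lemma \ref{lem:return} (i) gives $x^k\to x^*$.
\end{proof}

\subsection{Adaptivity to weak smoothness and weak convexity}
Algorithm \ref{alg} does not use $\nu$ or $H$, so Theorem \ref{thm:main} holds for all admissible pairs at once.
If $f$ is $l$-weakly convex, \eqref{eq:main} holds with $\mu(\eps)=\max\{\sqrt{\sigma_1\eps},2\sqrt2\,l\}$, although $l$ is unknown and the upper curvature may be unbounded.
The method also retains the orders obtained in \cite{YI} when no Hessian exists.

\begin{corollary}\label{cor:weak}
Suppose that \eqref{eq:descent} holds with $\nu\in(0,1]$.
If the iterates of Algorithm \ref{alg} satisfy $\|\nabla f(x^k)\|\ge\eps$ for $k=0,\ldots,K-1$, then
\[
    K\le\frac{30U\max\{L_0,\mu(\eps)\}}{\eps^2}=\OO\left(\eps^{-\frac{1+\nu}{\nu}}\right).
\]
\end{corollary}

\begin{proof}
Let $k\le K$ be a long step of length $u$.
Then $L_k\le2Hu^{\nu-1}$ and $\tau_k\le u/\eps$, so $2/3<2Hu^\nu/\eps$.
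It follows that $L_k\le2H(3H/\eps)^{(1-\nu)/\nu}\le\mu(\eps)$.
Hence $\gamma_k\le\max\{L_0,\mu(\eps)\}$ for all $k\le K$, and \eqref{eq:main} applies.
\end{proof}

\section{Worst-case gain of local adaptivity}\label{sec:worst}
The bound \eqref{eq:main} depends on the trajectory.
In this section, we show that local adaptivity also improves the complexity uniformly over a class of functions.

For integers $n\ge1$ and $p\ge3$, let $\FF(n,p,M)$ be the set of $f\in C^{p-1}(\RR^n)$ whose derivatives of orders $1,\ldots,p-1$ are $M$-Lipschitz continuous and which satisfy $f(0)\le M$ and $f(x)\ge\|x\|-M$ for all $x$.
The last two conditions serve only to bound the initial gap and the sublevel sets.
All methods start from $x^0=0$, and
\[
    T(\eps):=\min\{k\ge0\mid\|\nabla f(x^k)\|\le\eps\},\qquad \eps\in(0,1].
\]
We write $A\lesssim B$ or $A=\OO(B)$ if $A\le CB$ with $C$ depending only on $n,p,M$ and the parameters of the method, and $A\asymp B$ if $A\lesssim B\lesssim A$.

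Fix $f\in\FF(n,p,M)$ and a constant $R\ge1$.
For $\eta\in(0,R]$, set $r=\eta^{1/(p-1)}$, so that $\eta\lesssim r^2$, and tile $\RR^n$ by cubes of side $r$.
Let $\QQ_\eta$ be the set of cubes that contain a point $x$ with $\|x\|\le R$ and $\|\nabla f(x)\|\le\eta$.
Then $|\QQ_\eta|\lesssim r^{-n}$. Put
\[
    \lambda_Q:=r+\max_{x\in Q}\|\nabla^2f(x)\|.
\]
Since the Hessian is Lipschitz continuous, $\|\nabla^2f\|\lesssim\lambda_Q$ within distance $\OO(r)$ of $Q$.

The first part of the next lemma is due to Yomdin.
The second part is the source of the gain: nearly stationary points may fill $r^{-n}$ cubes, but their total curvature is only that of one layer of cubes.

\begin{lemma}\label{lem:sard}
The following assertions hold, with constants that may also depend on $R$.
\begin{enumerate}[(i)]
    \item For each $Q\in\QQ_\eta$, the set $\{f(x)\mid x\in Q,\ \|\nabla f(x)\|\le\eta\}$ is covered by $\OO(1)$ intervals of length $\OO(\eta r)$.
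    \item $\sum_{Q\in\QQ_\eta}\lambda_Q\lesssim r^{1-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the following theorem \cite{Yomdin}, \cite[Chapter 1]{YC}.
If $P$ is a polynomial of degree at most $m$ on $\RR^n$ and $B$ is a ball of radius $\rho$, then $\{P(x)\mid x\in B,\ \|\nabla P(x)\|\le\zeta\}$ is covered by $C(n,m)$ intervals of length $\zeta\rho$.
Apply it to the Taylor polynomial $P$ of $f$ of degree $p-1$ at the center of $Q$.
The claim follows because $|f-P|\lesssim r^p=\eta r$ and $\|\nabla f-\nabla P\|\lesssim\eta$ on $Q$.

(ii) We first show that a function $u$ with a Lipschitz continuous derivative on a compact interval satisfies
\begin{equation}\label{eq:1d}
    \int_{\{|u|\le\rho|u'|\}}|u'|\le2^{3/2}\rho\left(2\max|u'|+\int|u''|\right)\qquad\text{for every }\rho>0.
\end{equation}
For $\zeta>0$, let $w=(u^2+\rho^2u'^2+\zeta)^{1/2}$ and $h=uu'/w$.
Then $|h|\le|u'|$ and, almost everywhere,
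\[
    h'=\frac{u'^2(w^2-u^2)}{w^3}+\frac{uu''(w^2-\rho^2u'^2)}{w^3}\ge\frac{\rho^2u'^4}{w^3}-|u''|.
\]
Hence $\int\rho^2u'^4/w^3\le2\max|u'|+\int|u''|$.
As $\zeta\downarrow0$, the integrand increases to a limit that is at least $|u'|/(2^{3/2}\rho)$ wherever $|u|\le\rho|u'|$.
This proves \eqref{eq:1d}.

Let $C_1$ be a large constant.
The cubes with $\lambda_Q\le C_1r$ contribute $\OO(r^{1-n})$ to the sum.
For any other $Q\in\QQ_\eta$, the Lipschitz continuity of $\nabla^2f$ gives indices $i,l$ such that $|\partial_l\partial_if|\ge\lambda_Q/(2n)$ throughout $Q$.
On $Q$, we also have $|\partial_if|\le\eta+\sqrt n\,r\lambda_Q\lesssim r\lambda_Q$.
Thus, for a constant $C_2$ and a fixed box $B$ containing all the cubes,
\[
    Q\subset Z_{il}:=\{x\in B\mid|\partial_if(x)|\le C_2r|\partial_l\partial_if(x)|\},
    \qquad\lambda_Qr^n\le2n\int_Q|\partial_l\partial_if|.
\]
Apply \eqref{eq:1d} to $u=\partial_if$ on each segment of $B$ parallel to the $l$-th axis.
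Fubini's theorem gives $\int_{Z_{il}}|\partial_l\partial_if|\lesssim r$.
Summing over the cubes and over $i,l$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $p\ge3$.
For every $f\in\FF(n,p,M)$, Algorithm \ref{alg} satisfies $T(\eps)\lesssim\eps^{-q(n-1,p)}$, where $q$ is defined in \eqref{eq:q}.
\end{theorem}

\begin{proof}
We have $f(0)-f^*\le2M$ and $\|\nabla f(0)\|^2\le2M(f(0)-f^*)$.
By Lemma \ref{lem:potential} with $\nu=2$, the quantities $U$, $|\Sb|$, $b_j$, $\|y^j\|$, and $a_j$ are therefore $\OO(1)$, and $\sigma_j\asymp1$.
Since $L_k\le M$ for $k\ge1$, Corollary \ref{cor:average} gives $T(\eps)\lesssim\eps^{-2}$.
It remains to prove $T(\eps)\lesssim\eps^{-q}$ for $q:=1+\frac{n-2}{p-1}$.
Note that $r^{2-n}/\eta=\eta^{-q}$.

Take any $J$ such that $a_j>\eps$ for all $j\le J$.
We bound the number of steps in the cycles $1,\ldots,J$.
Below, $R$ is a sufficiently large constant, and $\eta$ runs over the numbers $2^i\eps\le R$ with $i\ge1$.

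\emph{A packing estimate.}
Let $Q\in\QQ_\eta$, and let $\mathcal J$ be a set of cycles with $y^j\in Q$ and $a_j\le\eta$.
For any numbers $w_j\in[\delta_j,b_j]$ with $w_j\lesssim\eta^{3/2}$, we claim that
\begin{equation}\label{eq:packing}
    \sum_{j\in\mathcal J}w_j\lesssim\eta r.
\end{equation}
Consider the intervals $I_j=(f(y^j)+\frac{19}4w_j,\ f(y^j)+5w_j]$.
If $j<j'$ and none of $j,\ldots,j'-1$ belongs to $\Sb$, then \eqref{eq:potential} shows that $I_{j'}$ lies below $I_j$.
So each real number belongs to at most $|\Sb|+1$ of the intervals.
They all lie within distance $\OO(\eta^{3/2})=\OO(\eta r)$ of the set in Lemma \ref{lem:sard} (i).
Their total length is thus $\OO(\eta r)$, which proves \eqref{eq:packing}.

\emph{Contracting cycles.}
Let cycle $j$ be contracting, with $a_j\in(\eta/2,\eta]$ and $y^j\in Q$.
It stays within distance $s_j\le\sqrt{a_j/\sigma_j}\lesssim r$ of $y^j$, so $L_k\lesssim\lambda_Q$ at each of its steps.
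By Lemma \ref{lem:return}, its stepsizes sum to at most $3t_j$, and at least half of its steps are long.
It therefore has $\OO(\lambda_Qt_j)=\OO(\lambda_Q\delta_j/\eta^2)$ steps.
By \eqref{eq:packing} with $w_j=\delta_j$ and Lemma \ref{lem:sard} (ii), the number of steps in all contracting cycles is at most a constant times
\[
    \sum_\eta\sum_{Q\in\QQ_\eta}\frac{\lambda_Qr}{\eta}\lesssim\sum_\eta\eta^{-q}\lesssim\eps^{-q}.
\]

\emph{Expanding cycles.}
Let $N_+$ and $N_-$ be the numbers of expanding and contracting cycles.
The update of $b_j$ gives
\begin{equation}\label{eq:count}
    N_+\log\beta=\log\frac{b_{J+1}}{b_1}+N_-\log2+\sum_{j\le J}\log\frac{b_j}{\delta_j}.
\end{equation}
Since $b_1\ge\eps^2/L_0$, the first two terms are at most $\OO(\eps^{-q})$.
In the last sum, only cycles with $b_j>\delta_j=\sqrt{a_j^3/\sigma_j}$ contribute.
For these, $z_j:=(\bar\sigma b_j^2)^{1/3}$ satisfies $\eps<a_j<z_j\lesssim1$ and $b_j/\delta_j\le(z_j/\eps)^{3/2}$.
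If $z_j\in(\eta/2,\eta]$, then $a_j\le\eta$ and $b_j\asymp\eta^{3/2}$.
By \eqref{eq:packing} with $w_j=b_j$, the number of such cycles is at most a constant times
\[
    r^{-n}\cdot\frac{\eta r}{\eta^{3/2}}\lesssim\frac{r^{2-n}}{\eta}=\eta^{-q}.
\]
Hence the last sum in \eqref{eq:count} is $\OO(\sum_{i\ge1}i(2^i\eps)^{-q})=\OO(\eps^{-q})$.
Each expanding cycle is a single step, so the proof is complete.
\end{proof}

\subsection{Comparison with bounded stepsizes}
For the lower bounds, we build a long valley of constant slope inside a fixed ball.
For $d\ge1$, let
\[
    N_d(\eps):=\begin{cases}\eps^{-q(d,p)}&\text{if }d\ne p,\\ \eps^{-2}/\log^p(1/\eps)&\text{if }d=p.\end{cases}
\]

\begin{lemma}\label{lem:valley}
Let $d\ge1$, $p\ge3$, and $\bar\tau>0$.
There exist $M_0=M_0(d,p)$, $c>0$, and, for each sufficiently small $\eps$, a function $\phi\in\FF(d,p,M_0)$ with the following property.
If $u^0=0$ and $u^k=u^{k-1}-\tau_k\nabla\phi(u^{k-1})$ with $\tau_k\in(0,\bar\tau]$, then
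\[
    \|\nabla\phi\|=(2+o(1))\eps\quad\text{and}\quad\|\nabla^2\phi\|=o(1)
\]
on the segments $[u^{k-1},u^k]$ for all $k\le cN_d(\eps)$.
Here $o(1)$ tends to zero with $\eps$, uniformly in $k$ and the stepsizes.
\end{lemma}

\begin{proof}
\emph{A lattice path.}
We construct nearest-neighbor paths $\pi(0),\ldots,\pi(\ell)$ in $\mathbb Z^d$, each contained in a box and joining its lowest corner to its highest corner, such that
\begin{equation}\label{eq:path}
    |t-t'|\le5\|\pi(t)-\pi(t')\|_1^p\qquad\text{for all }t,t'\in\{0,\ldots,\ell\}.
\end{equation}
Start with a single edge.
Given a path of length $\ell$ and a coordinate $i$, let $w=\lceil\ell^{1/p}\rceil$.
Place three copies of its box in a row along the $i$-th axis, with gaps of width $w$.
Reflect the middle copy within its box in all coordinates except the $i$-th.
Then join the three paths by two straight connectors of length $w$.
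The new path has length $3\ell+2w\le5w^p$, and the $i$-th side of the box changes from $m_i$ to $3m_i+2w$.

We check \eqref{eq:path} for two vertices of the new path.
If the portion between them contains a whole connector, their distance is at least $w$, which suffices.
Otherwise, this portion consists of a piece of one copy and pieces of the adjacent connectors, some possibly empty.
The $i$-th coordinate is nondecreasing along the successive endpoints of these pieces, and the other coordinates are constant on the connectors.
So the $\ell_1$ distances across the pieces add up to the $\ell_1$ distance between the two vertices.
Each piece satisfies \eqref{eq:path}, and $a^p+b^p\le(a+b)^p$ for $a,b\ge0$ gives the claim.

Apply this operation cyclically to the $d$ coordinates, for $J$ rounds.
The ratio of consecutive lengths is $3+\OO(\ell^{1/p-1})$, so the final length satisfies $\ell\asymp3^{dJ}$.
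The sides of the final box are $\OO(\sum_{j\le J}3^{J-j}3^{dj/p})$.
This is $\OO(3^J)$, $\OO(J3^J)$, or $\OO(3^{dJ/p})$ when $d<p$, $d=p$, or $d>p$, respectively.
Now set $r=(2\eps)^{1/(p-1)}$ and take the largest $J$ for which the box has diameter at most $1/r$.
Then $\ell\gtrsim r^{-\min\{d,p\}}$ if $d\ne p$, and $\ell\gtrsim(r\log(1/r))^{-p}$ if $d=p$. In both cases,
\begin{equation}\label{eq:length}
    \ell\,r^{2-p}\gtrsim N_d(\eps).
\end{equation}

\emph{The function.}
By \eqref{eq:path}, the path is self-avoiding, so nonadjacent edges are at distance at least one.
Round each corner within distance $1/4$, using congruent copies of one smooth arc.
This gives a smooth embedded curve $\omega:[0,\ell']\to\RR^d$, parametrized by arclength, with $\ell'\asymp\ell$.
Translate it so that $\omega(\ell'/2)=0$.

Only finitely many local configurations of the curve occur.
Hence there is $\rho>0$, depending only on $d$, such that each point of the tube
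\[
    \TT=\{\omega(\theta)+v\mid0<\theta<\ell',\ v\perp\omega'(\theta),\ \|v\|<\rho\}
\]
has unique smooth coordinates $(\theta,v)$, with $\omega(\theta)$ its nearest point on the curve.
For the same reason, the derivatives of orders $1,\ldots,p$ of $\theta$ and $\|v\|^2$ are $\OO(1)$ on $\TT$. Define
\[
    \Phi=-\theta+\|v\|^2\ \text{ on }\TT,\qquad\TT'=\{1\le\theta\le\ell'-1,\ \|v\|\le\rho/2\}\subset\TT.
\]
Let $P_y$ be the Taylor polynomial of $\Phi$ of degree $p-1$ at $y$. We claim that
\begin{equation}\label{eq:whitney}
    |\partial^\alpha(\Phi-P_y)(x)|\lesssim\|x-y\|^{p-|\alpha|}\qquad\text{for all }x,y\in\TT'\text{ and }|\alpha|\le p-1.
\end{equation}
If $\|x-y\|<\rho/2$, the segment $[x,y]$ lies in $\TT$, provided $\rho$ was chosen small, and \eqref{eq:whitney} is Taylor's theorem.
If $\|x-y\|\ge\rho/2$, then \eqref{eq:path} gives $|\Phi(x)-\Phi(y)|\lesssim(1+\|x-y\|)^p\lesssim\|x-y\|^p$.
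All other terms in \eqref{eq:whitney} are then controlled by the bounds on the derivatives of $\Phi$.

Put $\phi(u)=r^p\Phi(u/r)$ on $r\TT'$.
Condition \eqref{eq:whitney} is invariant under this scaling.
Since $\ell\lesssim r^{-p}$ by \eqref{eq:path}, the derivatives of $\phi$ of orders $0,\ldots,p-1$ are $\OO(1)$ on $r\TT'$.
Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} states that, under these two conditions on a closed set, $\phi$ extends to a function in $C^{p-1}(\RR^d)$ whose derivatives of orders $0,\ldots,p-1$ agree with the given ones and are bounded and Lipschitz continuous, with constants $\OO(1)$.
Add a fixed smooth nonnegative function that vanishes for $\|u\|\le3$ and equals $\|u\|$ for $\|u\|\ge4$.
This does not change $\phi$ on $r\TT'$, and it gives $\phi\in\FF(d,p,M_0)$.

\emph{The iterates.}
In the variable $X=u/r$, a step reads $X^+=X-h\nabla\Phi(X)$, where $0<h\le\bar h:=\bar\tau r^{p-2}=o(1)$.
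We have $\nabla\|v\|^2=2v$ and $\nabla\theta\perp v$.
Hence, for $X\in\TT'$ and a constant $C$,
\[
    \|v(X^+)\|^2\le(1-4h)\|v(X)\|^2+Ch^2,\qquad|\theta(X^+)-\theta(X)|\le C\bar h.
\]
The sequence starts with $v=0$ and $\theta=\ell'/2$.
By induction, it satisfies $\|v\|^2\le C\bar h/4$ and $|\theta-\ell'/2|\le\ell'/4$ during the first $\lfloor\ell'/(4C\bar h)\rfloor$ steps.
By \eqref{eq:length}, this is at least $cN_d(\eps)$ steps.
The corresponding segments lie in $\TT'$, within distance $o(1)$ of the curve, on which $\|\nabla\Phi\|=1$.
The assertion follows from $\nabla\phi=r^{p-1}\nabla\Phi=2\eps\nabla\Phi$ and $\nabla^2\phi=r^{p-2}\nabla^2\Phi$.
\end{proof}

Taking $d=n$ gives the following result.

\begin{corollary}\label{cor:bounded}
Let $M\ge M_0(n,p)$ and $\bar\tau>0$.
For each sufficiently small $\eps$, there is $f\in\FF(n,p,M)$ on which \eqref{eq:GD} has $T(\eps)\gtrsim N_n(\eps)$ for every choice of stepsizes in $(0,\bar\tau]$.
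\end{corollary}

This applies to the rules of \cite{LLX,YI,YMYZ} and to Armijo backtracking from a fixed initial stepsize.
By Theorem \ref{thm:upper}, the AAC-GM has a strictly smaller exponent than all of them whenever $2\le n\le p$.
The exponent $q(n,p)$ is attained by the constant stepsize $1/M$, as a direct consequence of Yomdin's theorem.
Indeed, by Lemma \ref{lem:sard} (i), each of the $\OO(r^{-n})$ cubes contains $\OO(r/\eta)$ of its iterates with gradient norm in $(\eta/2,\eta]$.

\subsection{Comparison with Goldstein and Wolfe linesearches}
Fix $0<c_1<1/2<c_2<1$ and write $g^k=\nabla f(x^k)$.
The Goldstein and Wolfe linesearches both require
\begin{equation}\label{eq:armijo}
    f(x^{k-1})-f(x^k)\ge c_1\tau_k\|g^{k-1}\|^2.
\end{equation}
They exclude short steps by requiring, respectively,
\begin{equation}\label{eq:GW}
    f(x^{k-1})-f(x^k)\le c_2\tau_k\|g^{k-1}\|^2\qquad\text{and}\qquad\ip{g^k}{g^{k-1}}\le c_2\|g^{k-1}\|^2.
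\end{equation}
In the next theorem, only accepted steps are counted.

\begin{theorem}\label{thm:linesearch}
Let $n\ge2$ and $p\ge3$.
\begin{enumerate}[(i)]
    \item If $f\in\FF(n,p,M)$ and every step satisfies \eqref{eq:armijo} and at least one condition in \eqref{eq:GW}, then $T(\eps)\lesssim\eps^{-q(n-1,p)}$.
    \item Let $M\ge M_0(n-1,p)+1$. For each sufficiently small $\eps$, there are $f\in\FF(n,p,M)$ and a sequence of $K\gtrsim N_{n-1}(\eps)$ steps satisfying \eqref{eq:armijo} and both conditions in \eqref{eq:GW}, such that $\|g^k\|>\eps$ for all $k\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:armijo}, the iterates stay in a bounded sublevel set.
Either condition in \eqref{eq:GW} implies $\tau_k\lambda\ge1-c_2$, where $\lambda$ is the maximum of $\|\nabla^2f\|$ on $[x^{k-1},x^k]$.
Since $\lambda\le M$, this gives $T(\eps)\lesssim\eps^{-2}$.

Now let $x^{k-1}\in Q\in\QQ_\eta$ and $\|g^{k-1}\|\in(\eta/2,\eta]$.
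If the step has length at most $r$, then $\tau_k\gtrsim1/\lambda_Q$.
Otherwise, $\tau_k\ge r/\eta\gtrsim1/r\ge1/\lambda_Q$.
In both cases the step decreases $f$ by at least a constant times $\eta^2/\lambda_Q$.
Since $\{f(x^k)\}$ is decreasing, Lemma \ref{lem:sard} (i) shows that $Q$ contains $\OO(1+\lambda_Qr/\eta)=\OO(\lambda_Qr/\eta)$ such iterates.
Summing over $Q$ by Lemma \ref{lem:sard} (ii), and then over $\eta=2^i\eps$, yields $T(\eps)\lesssim\eps^{-1-(n-2)/(p-1)}$.

(ii) Take $\phi$ from Lemma \ref{lem:valley} with $d=n-1$ and $\bar\tau=2$, and let
\[
    f(u,z)=\phi(u)+\tfrac12(z+2\eps)^2,\qquad\tau_k=2.
\]
Then $f\in\FF(n,p,M)$, and $z^k+2\eps=(-1)^k2\eps$.
For $k\le cN_{n-1}(\eps)$, the lemma gives
\[
    \|g^{k-1}\|^2,\ \|g^k\|^2=(8+o(1))\eps^2,\qquad f(x^{k-1})-f(x^k)=(8+o(1))\eps^2,\qquad\ip{g^k}{g^{k-1}}=o(\eps^2).
\]
Thus the decrease is $(\frac12+o(1))\tau_k\|g^{k-1}\|^2$, and all the required conditions hold for small $\eps$.
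\end{proof}

Hence the worst-case exponent over all stepsizes accepted by these linesearches is exactly $q(n-1,p)$.
Theorem \ref{thm:upper} shows that this whole gain over a constant stepsize is available without rejecting a single step.

\section{Concluding Remarks}\label{sec:conclusion}
In this paper, we have shown that a parameter-free and linesearch-free gradient method can adapt to local curvature on nonconvex problems.
The method repairs an overshoot by ordinary gradient steps and applies auto-conditioning to the error of this repair.
Its dimension-free complexity depends on an average of the observed curvatures.
In fixed dimension, it achieves the exact worst-case exponent of Goldstein and Wolfe linesearches.

Our results have several limitations.
They concern smooth unconstrained problems, whereas \cite{YI} also treats proximal, conditional gradient, and Riemannian methods.
The constants in Algorithm \ref{alg} were chosen for short proofs, and we have not tested the method numerically.
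The constants in Section \ref{sec:worst} depend on the dimension, and a logarithmic gap remains in Theorem \ref{thm:linesearch} when $p=n-1$.
Finally, we do not claim that $q(n-1,p)$ is optimal among all stepsize rules, since our lower bounds do not cover long-step schedules such as those of \cite{HJ,LZZ}.
Combining such schedules with the return steps of Lemma \ref{lem:return} is a natural next problem.

\end{document}
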